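\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\g}{\mathcal{L}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\wto}{\rightsquigarrow}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{When Are the Delta-Nabla Isoperimetric Conditions
Sufficient for Pareto Optimality?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Pareto optimal solution of a variational problem with $d$ objectives
solves $d$ isoperimetric problems simultaneously. We determine how far
this implication can be reversed for scalar delta-nabla problems with
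fixed endpoints on an arbitrary time scale. If the Lagrangians are
analytic and at most one of the $d$ problems is abnormal, the local
converse holds unless a nontrivial linear combination of the objectives
depends on at most $4d-4$ values of the trajectory. A version for $C^2$
Lagrangians, stated through first variations, has the threshold $2d$.
A polynomial example shows that both numbers are optimal for every
$d\ge2$. For two analytic objectives we also treat abnormal and global
solutions.
\end{abstract}


\section{INTRODUCTION}

On a time scale a cost can be accumulated forward, by a delta integral,
or backward, by a nabla integral, and the two costs may be in conflict.
This led [\citet{GMT}] to study the Pareto optimal solutions of the
delta-nabla bi-objective problem. (A survey of the delta-nabla calculus
of variations is found in [\citet{DT}].) We allow any number $d\ge2$ of
objectives
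\begin{equation}
\label{eq:obj}
\g_i(y)=\int_a^b L^i_\Delta\left(t,y^\sigma(t),y^\Delta(t)\right)\Delta t
+\int_a^b L^i_\nabla\left(t,y^\rho(t),y^\nabla(t)\right)\nabla t ,
\end{equation}
to be minimized over real-valued functions with $y(a)=\alpha$ and
$y(b)=\beta$. A Pareto optimal $\hat y$ must solve, for each
$i=1,\dots,d$, the isoperimetric problem
\begin{equation}
\tag{$\mathrm{P}_i$}
\text{minimize }\ \g_i(y)\ \text{ subject to }\
\g_j(y)=\g_j(\hat y)\ \text{ for all } j\ne i .
\end{equation}
This is the necessity theorem of [\citet{MT09}] for delta problems, and
of [\citet{GMT}] for the delta-nabla bi-objective problem. In both papers
sufficiency comes from a different condition, namely minimality of a
weighted sum.

For general vector optimization problems the necessity theorem has no
converse. The known characterizations therefore ask for more. One may
replace the equality constraints by inequalities -- see [\citet{CH}] and,
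for variational problems, [\citet{MT12}]. Or one may keep the equalities
and examine how the optimal value changes with the constraint levels, as
in the method of proper equality constraints of [\citet{Lin}].

Here we show that for integral functionals the necessary condition is
already sufficient, apart from exceptions whose size we find exactly.
Suppose that $\hat y$ is a local minimizer to every $(\mathrm{P}_i)$,
that at most one of these problems is abnormal, and that $\hat y$ is not
locally Pareto optimal. In Section~\ref{sec:iso} we prove the following.
\begin{itemize}
\item If the Lagrangians are analytic, then a nontrivial linear
combination of the objectives depends on at most $4d-4$ values of $y$
(Theorem~\ref{thm:an}).
\item If they are of class $C^2$, then either a nontrivial combination is
constant near $\hat y$, or some combination has a nonzero first variation
at $\hat y$ that depends on at most $2d$ values (Theorem~\ref{thm:sm}).
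\end{itemize}
The bounds are independent of the time scale, and neither can be lowered
for any $d$ (Example~\ref{ex:sharp}). Two abnormal problems cannot be
allowed in general (Example~\ref{ex:abn}).

In Section~\ref{sec:bi} we remove the normality assumption for two
analytic objectives. In particular, let the first objective be strictly
convex, and let the second not be an increasing affine function of the
first. Then the necessary condition of [\citet{GMT}] characterizes local
and global Pareto optimality whenever $[a,b]\cap\T$ has at least seven
points. This is false for six points, and it is false for $C^\infty$
Lagrangians.

The proofs turn on the question of when $d$ functionals can share a level
set of codimension $d-1$. For sums of functions of one variable each, in
general position, questions of this kind are classical. They are related
to the uniqueness of additive utilities [\citet{Debreu}] and to the
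Lie--Wirtinger theory of translation manifolds [\citet{Little}], whose
extremal examples come from Abel's theorem. Example~\ref{ex:sharp}
borrows that idea. Our upper bounds have to deal with coupled variables,
possibly infinitely many, and Theorem~\ref{thm:an} makes no general
position assumption beyond normality.


\section{PRELIMINARIES}

For the calculus on time scales see [\citet{BP}]. Let $\T$ be a time
scale, $a,b\in\T$, and $I=[a,b]\cap\T$ with $I\cap(a,b)\ne\emptyset$.
Jump operators are those of $I$. A \emph{gap} is a component of
$[a,b]\setminus I$. A function $y:I\to\R$ belongs to $C^1_\diamond$ if
$y^\Delta$ is continuous on $I^\kappa$ and $y^\nabla$ is continuous on
$I_\kappa$. It is \emph{admissible} if, moreover, $y(a)=\alpha$ and
$y(b)=\beta$.

All Lagrangians $L(t,x,v)$ are \emph{of class $C^2$}: their partial
derivatives of order at most two in $(x,v)$ are continuous on
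$I\times\R^2$. We call $L$ \emph{analytic} if every point of
$I\times\R^2$ has a neighborhood in $I\times\mathbb{C}^2$ to which $L$
extends as a continuous function, holomorphic in $(x,v)$. Polynomials in
$(x,v)$ with coefficients continuous in $t$ are examples.

Functions on $I$ are extended affinely across the gaps. Let $Y$ be the
Banach space of Lipschitz functions on $I$ that vanish at $a$ and $b$,
with norm $\|\eta\|=\|\eta'\|_{L^\infty(a,b)}$. The admissible variations
form the closed subspace $X=Y\cap C^1_\diamond$. On $X$ we have
$\|\eta\|=\sup|\eta^\Delta|=\sup|\eta^\nabla|$, and this norm is
equivalent to the norm $\|\cdot\|_{1,\infty}$ of [\citet{GMT}].

For $s\in[a,b]$ put $s_-=\max(I\cap[a,s])$ and $s_+=\min(I\cap[s,b])$.
The delta integral of an rd-continuous function $h$ equals the Lebesgue
integral $\int_a^bh(s_-)\,ds$ [\citet{CV}]. The nabla analogue follows by
reflection. Thus
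\begin{equation}
\label{eq:leb}
\g_i(y)=\int_a^b\left(L^i_\Delta\left(s_-,y(s_+),y'(s)\right)
+L^i_\nabla\left(s_+,y(s_-),y'(s)\right)\right)ds ,
\end{equation}
which defines $\g_i$ for all Lipschitz $y$. Given an admissible $\hat y$,
we set
\[
f_i(\eta)=\g_i(\hat y+\eta)-\g_i(\hat y),\qquad
F=(f_1,\dots,f_d),\qquad \tF=(f_1,\dots,f_m),
\]
where $m=d-1$ throughout. The map $F$ is of class $C^2$ on $Y$ and
Lipschitz on bounded sets. We write $\eta_n\wto\eta$ if $(\eta_n)$ is
bounded in $Y$ and $\eta_n'\to\eta'$ almost everywhere. By dominated
convergence, this implies $F(\eta_n)\to F(\eta)$ and
$F'(0)\eta_n\to F'(0)\eta$.

\begin{definition}
A map defined on a class of functions on $I$ \emph{depends on at most $r$
values} if there is a set $D\subset I$ with $|D|\le r$ such that any two
functions of the class that agree on $D$ have the same image.
\end{definition}

Fix finite sets $\{a,b\}\subsetneq\pi_1\subset\pi_2\subset\dots\subset I$
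whose union is dense in $I$ and contains the endpoints of all gaps. Let
$Y_n\subset Y$ consist of the functions that are affine between
consecutive points of $\pi_n$. Let $\Pi_n:Y\to Y_n$ be interpolation at
$\pi_n$, so that $\|\Pi_n\eta\|\le\|\eta\|$. In general
$Y_n\not\subset X$, and the next lemma lets us pass between these spaces.
In it, $\varepsilon$ runs through a sequence tending to zero.

\begin{lemma}[Approximation]
\label{lem:app}
\leavevmode
\begin{enumerate}
\item[(i)] $\Pi_n\eta\wto\eta$ for every $\eta\in Y$.
\item[(ii)] For each $n$ there are linear maps $R_\varepsilon:Y_n\to X$
such that $\limsup\|R_\varepsilon\|\le1$ and
$R_\varepsilon\eta\wto\eta$ for every $\eta\in Y_n$.
\item[(iii)] If $\zeta\in Y$ vanishes on a finite set $D\subset I$, then
there are $\zeta_\varepsilon\wto\zeta$, each vanishing on a neighborhood
of $D$ in $I$. For fixed $\varepsilon$ and large $n$, the function
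$\Pi_n\zeta_\varepsilon$ also vanishes on a neighborhood of $D$ in $I$.
\item[(iv)] Let $\Phi$ be $F$ or a linear combination of its components.
If $\Phi|_{Y_n}$ depends on the values at no more than $r$ points of
$\pi_n$ for infinitely many $n$, then $\Phi$ depends on at most $r$
values on $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On each gap the slopes eventually agree. At almost every $s\in I$ the
derivative $\eta'(s)$ exists and $(\Pi_n\eta)'(s)$ is a difference
quotient of $\eta$ over an interval that contains $s$ and shrinks to it.

(ii) Let $t_1<\dots<t_N$ be the points of $\pi_n\cap(a,b)$. Take
$\varepsilon$ so small that the intervals
$(t_j-\varepsilon,t_j+\varepsilon)$ are disjoint and lie in $(a,b)$.
The intersection of each with $I$ contains an isolated point of $I$ or a
Cantor set. It therefore carries a probability measure $\theta_j$ whose
atoms, if any, are isolated points of $I$. Let $c_j$ be the jump of
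$\eta'$ at $t_j$, and put
\[
w(s)=\eta'(a+)+\sum_jc_j\,\theta_j([a,s]),\qquad
(R_\varepsilon\eta)(t)=\int_a^t(w(s)-\bar w)\,ds ,
\]
where $\bar w$ is the mean of $w$. The function $w$ is constant on gaps
and continuous except at isolated points of $I$. The delta and nabla
derivatives of $R_\varepsilon\eta$ are $w(t\pm)-\bar w$, so
$R_\varepsilon\eta\in X$. Moreover, $|w|\le\|\eta\|$, and $w=\eta'$
outside a set of measure $2N\varepsilon$. Hence
$|\bar w|\le4N\varepsilon\|\eta\|/(b-a)$, and (ii) follows.

(iii) On $I$ put
$\zeta_\varepsilon=\zeta-\max(-\varepsilon,\min(\zeta,\varepsilon))$.
Then $\|\zeta_\varepsilon\|\le\|\zeta\|$, and the slopes converge on
every gap. At almost every $s\in I$ with $\zeta(s)\ne0$ they eventually
agree. At almost every $s\in I$ with $\zeta(s)=0$ they all vanish. For
the last claim, observe that each point of $I$ has arbitrarily small
relative neighborhoods $[t',t'']\cap I$ with $t',t''\in\bigcup_n\pi_n$.

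(iv) Along a subsequence the $r$ points converge. Let $D$ be the set of
their limits. If $\eta,\zeta\in Y$ and $\zeta=0$ on $D$, then
$\Phi(\Pi_n(\eta+\zeta_\varepsilon))=\Phi(\Pi_n\eta)$ for large $n$ in
the subsequence. Letting $n\to\infty$ and then $\varepsilon\to0$ gives
$\Phi(\eta+\zeta)=\Phi(\eta)$.
\end{proof}

We identify $Y_n$ with $\R^N$ through $x_j=\eta(t_j)$. From now on
$\partial_j=\partial/\partial x_j$, the $e_j$ are the standard basis
vectors, and $\R^J$ is the space of vectors supported in the index set
$J$. Splitting \eqref{eq:leb} at the points $t_j$ shows that $F|_{Y_n}$
is a sum of maps, each depending on at most two consecutive coordinates.
Consequently $\partial_jF$ involves only $x_{j-1},x_j,x_{j+1}$, and
$\partial_j\partial_{j+1}F$ involves only $x_j,x_{j+1}$. If the
Lagrangians are analytic, then $F|_{Y_n}$ is real analytic.

We call $M\subset Y_n$ a \emph{common level manifold} if it is a
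connected, relatively open subset of $\tF^{-1}(0)\cap Y_n$ on which
$\tF|_{Y_n}$ has rank $m$ and $f_d=0$. At $p\in M$, let $T$ be the
tangent space and $C=T^\perp$. Then $C$ is the row space of the Jacobian
matrix $F'(p)$, and $\dim C=m$. There is a unique $u(p)\in\R^d$ with last
component $1$ such that $u(p)\cdot F'(p)=0$. We put
\[
\Phi_p=u(p)\cdot F|_{Y_n},\qquad H=\Phi_p''(p),\qquad
k=\operatorname{rank}du(p),\qquad E=(\ker du(p))^\perp\subset\R^N .
\]
The matrix $H$ is symmetric and tridiagonal.

\begin{lemma}
\label{lem:lin}
At every point of a common level manifold,
\[
HT\subset C,\qquad \dim HT=k\le m,\qquad E=C+\im H,\qquad \dim E=m+k .
\]
\end{lemma}

\begin{proof}
Differentiating $u\cdot F'=0$ along $\xi\in T$ gives
$H\xi=-du(\xi)\cdot F'(p)\in C$. The last component of $du(\xi)$ is zero,
and the first $m$ rows of $F'(p)$ are independent. Hence
$\ker du=T\cap\ker H$, a space of dimension $N-m-k$. All the assertions
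follow.
\end{proof}


\section{MAIN RESULTS}

\begin{definition}
An admissible $\hat y$ is \emph{Pareto optimal in} a set $U$ if no
admissible $y\in U$ satisfies $\g_i(y)\le\g_i(\hat y)$ for all $i$ with
at least one strict inequality. It is \emph{locally Pareto optimal} if
this holds in some neighborhood of $\hat y$. We call $\hat y$
\emph{spurious} if it is a local minimizer to every $(\mathrm{P}_i)$ but
is not locally Pareto optimal.
\end{definition}

\begin{definition}
Problem $(\mathrm{P}_i)$ is \emph{normal} at $\hat y$ if the first
variations $f_j'(0)$, $j\ne i$, are linearly independent on $X$.
Otherwise it is \emph{abnormal}.
\end{definition}

\subsection{SIMULTANEOUS ISOPERIMETRIC PROBLEMS}
\label{sec:iso}

Suppose that $\hat y$ is a local minimizer to every $(\mathrm{P}_i)$ and
that at most one of them is abnormal. We number the objectives so that
$(\mathrm{P}_d)$ is normal. The multiplier rule gives a unique
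$\lambda=(\lambda_1,\dots,\lambda_m,1)$ with $\lambda\cdot F'(0)=0$ on
$X$. By Lemma~\ref{lem:app}, this equality holds on $Y$. Problem
$(\mathrm{P}_j)$ is normal exactly when $\lambda_j\ne0$. We call
\[
\Lambda=\lambda_1\g_1+\dots+\lambda_m\g_m+\g_d
\]
the \emph{Lagrange functional} of $\hat y$.

A \emph{dual tuple} is an element $\xi\in Y^m$ with
$f_i'(0)\xi_j=\delta_{ij}$ for $i,j\le m$. For each dual tuple, the
implicit function theorem gives a continuous map $Q_\xi$ near $0\in Y$
with
\begin{equation}
\label{eq:Q}
Q_\xi\eta=\eta+\sum_jc_j(\eta)\xi_j,\qquad \tF(Q_\xi\eta)=0,\qquad
|c(\eta)|\le2|\tF(\eta)| .
\end{equation}

\begin{lemma}
\label{lem:pinch}
Let $\hat y$ be spurious, with at most one abnormal problem. Then there
is $\delta>0$ such that, for every $n$,
\[
\eta\in Y_n,\quad\|\eta\|<\delta,\quad\tF(\eta)=0
\qquad\Longrightarrow\qquad f_d(\eta)=0 .
\]
\end{lemma}

\begin{proof}
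We first prove the implication in $X$. Near $0\in X$ there are $C^1$
coordinates $(w,z)\in(-\varepsilon,\varepsilon)^m\times Z$, with $Z$ a
ball in a Banach space, such that $w=\tF$. Write $f_d=g(w,z)$, so that
$g_{w_j}(0,0)=-\lambda_j$. Choose the neighborhood so small that $\hat y$
minimizes all the problems in it and that $g_{w_j}$ has no zero in it
when $\lambda_j\ne0$. By $(\mathrm{P}_d)$ we have $g(0,\cdot)\ge0$.

Suppose that $g(0,z_0)>0$ for some $z_0\in Z$. By $(\mathrm{P}_j)$, the
function $g$ has no zero on the connected set
\[
\Sigma_j=\{(w,z):w_j<0,\ w_i=0\text{ for }i\ne j\}.
\]
Its closure contains $(0,z_0)$, so $g>0$ on $\Sigma_j$. Hence
$g_{w_j}(0,0)\le0$. It follows that $g_{w_j}<0$ throughout the
neighborhood for every $j$, with at most one exception $j_0$.

Let $w\ne0$ have nonpositive entries. Raise all of its negative entries
but one to zero, keeping $w_{j_0}$ if that entry is negative. This does
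not increase $g$, and it leads to a point of some $\Sigma_j$. Thus
$g(w,z)>0$. Together with $g(0,\cdot)\ge0$, this makes $\hat y$ locally
Pareto optimal, a contradiction. Therefore $g(0,\cdot)=0$.

Now let $\eta\in Y_n$ be small with $\tF(\eta)=0$, and fix a dual tuple
$\xi\in X^m$. We have $\tF(R_\varepsilon\eta)\to0$. By \eqref{eq:Q}, the
functions $Q_\xi R_\varepsilon\eta\in X$ satisfy
$Q_\xi R_\varepsilon\eta\wto\eta$ and
$\limsup\|Q_\xi R_\varepsilon\eta\|\le\|\eta\|$. By the first part $f_d$
eventually vanishes at them, so $f_d(\eta)=0$. The smallness required of
$\eta$ does not depend on $n$.
\end{proof}

\begin{theorem}[Spurious solutions of analytic problems]
\label{thm:an}
Let the Lagrangians be analytic. If $\hat y$ is spurious and at most one
of the problems $(\mathrm{P}_i)$ is abnormal, then its Lagrange
functional depends on at most $4d-4$ values.
\end{theorem}

\begin{proof}
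For large $n$, the map $\tF'(0)$ is onto on $Y_n$, by
Lemma~\ref{lem:app}(i). By Lemma~\ref{lem:pinch}, the origin then lies on
a common level manifold $M\subset Y_n$, and $u(0)=\lambda$. Let $D$ be
the set of indices $j$ such that $(p,x)\mapsto\partial_j\Phi_p(x)$ is not
identically zero on $M\times\R^N$. By Lemma~\ref{lem:app}(iv), it is
enough to prove that $|D|\le4m$.

By analyticity, $D$ does not change if $M$ is replaced by a nonempty
connected open subset. We may thus assume that each entry of $H$ vanishes
everywhere or nowhere on $M$. We may also assume that, for every index
set $J$, the maps $x_J=(x_j)_{j\in J}$ and $(u,x_J)$ have constant rank
on $M$. In particular, $k$ is constant.

The connected components of the level sets of $u$ will be called
\emph{fibres}. They are submanifolds with normal space $E$. Thus
$\dim(E\cap\R^J)$ is constant on $M$, and it is zero exactly when $x_J$
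is a submersion on the fibres. At every point of the fibre through $p$,
the function $\Phi_p$ has zero gradient and its Hessian is the matrix $H$
of that point.

Let $A=\{i:e_i\in E\}$; these are the indices of the coordinates that are
constant on fibres. Let $K\subset E$ be spanned by the columns of $H$ and
by the vectors of $E$ supported on one index or on two consecutive
indices. Let $S\supset A$ be the union of the supports of the vectors of
$K$. By our choice of $M$, the sets $A$ and $S$ do not depend on the
point. Steps 1--3 below hold at every point of $M$, and Step 4 at a
suitable one.

\smallskip
\emph{Step 1: $|S|+|A|\le2\dim K$.}
We have $K=\R^A\oplus K_0$, where $K_0$ is obtained by setting to zero
the entries with index in $A$. Call an index \emph{leading} if it is the
least index in the support of some nonzero vector of $K_0$. There are
$\dim K_0$ leading indices. We claim that each $j\in S\setminus A$ is
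leading or has a leading immediate predecessor in $S\setminus A$.

This is clear if $j$ lies in the support of a generator of $K$ that has
no entries to the left of $j-1$. Otherwise $H_{j,j-1}\ne0$ and
$H_{jj}=H_{j,j+1}=0$. By symmetry, column $j$ of $H$ is then a nonzero
multiple of $e_{j-1}$, so $j-1\in A$. Column $j-1$ is supported in
$\{j-2,j-1,j\}$ and has a nonzero $j$th entry, which proves the claim.
Hence $|S\setminus A|\le2(\dim K-|A|)$, as required.

\smallskip
\emph{Step 2: the indices outside $S$.}
Put $G=D\setminus S$ and let $j\in G$. Row $j$ of $H$ vanishes on $M$.
If a neighbor $l=j\pm1$ is not in $A$, then $E\cap\R^{\{j,l\}}=0$. The
function $\partial_l\partial_j\Phi_p$ involves only $(x_j,x_l)$ and
vanishes on the fibre through $p$, where $(x_j,x_l)$ is a submersion.
Therefore
\begin{equation}
\label{eq:dec}
\partial_l\partial_j\Phi_p\equiv0
\qquad(p\in M,\ j\in G,\ l=j\pm1\notin A).
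\end{equation}
If $j$ had no neighbor in $A$, then $\partial_j\Phi_p$ would be a
function of $x_j$ alone. It vanishes on the fibre, where $x_j$ is a
submersion, so it would be identically zero. This contradicts $j\in D$.

Assign to each $j\in G$ the index $j-1$ if $j-1\in A$, and the index
$j+1\in A$ otherwise. Let $B\subset A$ be the set of indices assigned
twice. Then $|G|\le|A|+|B|$, and Step 1 gives
\begin{equation}
\label{eq:c1}
|D|\le|S|+|G|\le2\dim K+|B| .
\end{equation}
For $i\in B$ we have $i\pm1\in G$ and $i-2\notin A$. Let $r$ be the rank
of $x_B$ on $M$.

\smallskip
\emph{Step 3: a bound for $|B|$.}
We have $|B|=r+\dim(C\cap\R^B)$. By Lemma~\ref{lem:lin}, the space $HT$
has codimension $m-k$ in $C$, so
\[
\dim(C\cap\R^B)\le m-k+\dim(HT\cap\R^B).
\]
For $i\in B$, the rows and columns of $H$ with index $i\pm1$ vanish, so
$(H\xi)_i=H_{ii}\xi_i$. The projection of $HT$ on $\R^B$ therefore has
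dimension at most $r$. Hence
\begin{equation}
\label{eq:c2}
|B|\le m-k+2r .
\end{equation}

\smallskip
\emph{Step 4: a bound for $\dim K$.}
Let $i\in B$. By \eqref{eq:dec} we can write
\[
\partial_{i-1}\Phi_q(x)=\psi_i(q,x_{i-1},x_i),
\]
where $\psi_i$ is analytic on $M\times\R^2$, is not identically zero, and
depends on $q$ only through $u(q)$. Put
\[
\psi_{i,\nu}(q,s)=
\left.\frac{\partial^\nu}{\partial\tau^\nu}\psi_i(q,s,\tau)\right|_{\tau=q_i}.
\]
When $q$ moves in a fibre, $u(q)$ and $q_i$ stay fixed while $q_{i-1}$
fills an interval. Consequently
\begin{equation}
\label{eq:diag}
\psi_{i,\nu}(q,q_{i-1})=0\ \text{ for all }q\in M
\quad\Longrightarrow\quad\psi_{i,\nu}\equiv0 .
\end{equation}
Let $\nu_i$ be the least $\nu$ with $\psi_{i,\nu}\not\equiv0$. Since
$\Phi_q$ has zero gradient at $q$, \eqref{eq:diag} gives $\nu_i\ge1$.
It also shows that $\psi_{i,\nu_i}(p,p_{i-1})\ne0$ for all $p$ in a dense
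open subset of $M$. Fix a point $p$ with this property for every
$i\in B$. Taylor's formula in $\tau$ about $q_i$ gives
\[
u(q)\cdot\partial_{i-1}F(p)=\psi_i(q,p_{i-1},p_i)
=(p_i-q_i)^{\nu_i}\,\omega_i(q)\qquad(i\in B),
\]
with $\omega_i$ continuous and $\omega_i(p)\ne0$.

Choose $B_0\subset B$ with $|B_0|=r$ such that $x_{B_0}$ is a submersion
on $M$ at $p$. For each $i\in B_0$ there are points $q\in M$, arbitrarily
close to $p$, with $q_i\ne p_i$ and $q_l=p_l$ for the other $l\in B_0$.
For such a point, $u(q)$ annihilates those vectors $\partial_{l-1}F(p)$
but not $\partial_{i-1}F(p)$. Thus $F'(p)$ has $r$ independent columns
with indices in $G$. Its row space $C$ lies in $E$, so the projection of
$E$ on $\R^G$ has rank at least $r$. The kernel of this projection
contains $K$. Hence, at $p$,
\begin{equation}
\label{eq:c3}
\dim K\le m+k-r .
\end{equation}

Combining \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3}, we obtain
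\[
|D|\le2(m+k-r)+(m-k+2r)=3m+k\le4m . \qedhere
\]
\end{proof}

Without analyticity we can still bound the support of a first variation.

\begin{theorem}[Spurious solutions of $C^2$ problems]
\label{thm:sm}
Let $\hat y$ be spurious, with at most one of the problems
$(\mathrm{P}_i)$ abnormal. Then either its Lagrange functional is
constant near $\hat y$, or some linear combination of the objectives has
a first variation at $\hat y$ that is nonzero on $X$ and depends there on
at most $2d$ values.
\end{theorem}

\begin{proof}
Assume that the second alternative fails. For every $D\subset I$ with
$|D|\le2d$, the map $\tF'(0)$ then takes $\{\eta\in X:\eta|_D=0\}$ onto
$\R^m$. By Lemma~\ref{lem:app}(i) and (iii), some $Y_n$ contains a dual
tuple that vanishes on a neighborhood of $D$. Since $I^{2d}$ is compact,
there is a finite family $\Xi$ of dual tuples, all in one space
$Y_{n_0}$, such that on each such $D$ some member of $\Xi$ vanishes.

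Decrease the number $\delta$ of Lemma~\ref{lem:pinch} so that the matrix
$(f_i'(p)\xi_j)_{i,j\le m}$ is invertible whenever $\|p\|<\delta$ and
$\xi\in\Xi$. Let $V$ be a ball about $0$ in $Y$ that every $Q_\xi$,
$\xi\in\Xi$, maps into $\{\|p\|<\delta\}$. For $n\ge n_0$, let $M$ be the
component of $0$ in $\{p\in Y_n:\|p\|<\delta,\ \tF(p)=0\}$. This is a
common level manifold. By the choice of $\Xi$ and $\delta$, at each of
its points
\begin{equation}
\label{eq:wt}
\text{every nonzero vector of $C$ has more than $2d$ nonzero entries.}
\end{equation}

Suppose that $H\ne0$ at some point of $M$. By Lemma~\ref{lem:lin}, the
space $C\cap\im H$ has codimension $k$ in $\im H$ and contains $HT$.
Hence $\operatorname{rank}H\ge\max(1,2k)\ge k+1$. Split $H$ into diagonal
blocks whose subdiagonal entries are all nonzero. In a block of size $l$,
the first $s$ columns, for $1\le s<l$, are independent and supported on
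$s+1\le2s$ indices. If the block is invertible, its $l$ columns are
independent and supported on $l$ indices. We can therefore select $k+1$
independent columns of $H$ supported on at most $2(k+1)\le2d$ indices in
all. Their span meets $C$ nontrivially, which contradicts \eqref{eq:wt}.

Thus $H=0$ and $k=0$ on $M$. It follows that $u\equiv\lambda$, so
$\Phi=\lambda\cdot F|_{Y_n}$ has zero gradient on $M$. Given
$\eta\in V\cap Y_n$ and an index $j$, choose $\xi\in\Xi$ vanishing at
$t_j$ and at its neighbors in $\pi_n$. Since $V\cap Y_n$ is connected and
$Q_\xi0=0$, we have $Q_\xi\eta\in M$. Hence
$\partial_j\Phi(\eta)=\partial_j\Phi(Q_\xi\eta)=0$. So $\lambda\cdot F=0$
on $V\cap Y_n$ for every $n\ge n_0$, and on $V$ by
Lemma~\ref{lem:app}(i).
\end{proof}

\begin{corollary}[Necessary and sufficient condition]
\label{cor:iff}
Let $\hat y$ be admissible, with at most one of the problems
$(\mathrm{P}_i)$ abnormal. Assume one of the following:
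\begin{enumerate}
\item[(a)] the Lagrangians are analytic, and no nontrivial linear
combination of the objectives depends on at most $4d-4$ values;
\item[(b)] $I=[a,b]$, and no nontrivial linear combination of the
objectives is constant near $\hat y$.
\end{enumerate}
Then $\hat y$ is locally Pareto optimal if and only if it is a local
minimizer to every $(\mathrm{P}_i)$.
\end{corollary}

\begin{proof}
Necessity is immediate from the definitions. Under (a), sufficiency is
Theorem~\ref{thm:an}. Under (b), a first variation has the form
$\int_a^b\varphi\eta'\,dt$ with $\varphi$ continuous. If it depends on
finitely many values, the Dubois-Reymond lemma shows that $\varphi$ is
piecewise constant, hence constant. The variation is then zero, and
Theorem~\ref{thm:sm} applies.
\end{proof}

\begin{example}[both bounds are optimal for every $d$]
\label{ex:sharp}
Let $I=\{0,1,\dots,4m+1\}$ and $\alpha=\beta=0$. For $j=1,\dots,2m$ put
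\[
v_j=y^\Delta(2j-1)=y^\nabla(2j)=y(2j)-y(2j-1).
\]
Let $P(v)=\prod_{j=1}^{2m}(v-j)$, let $W$ be a primitive of $P$, and set
\[
\g_i(y)=\sum_{j=1}^{2m}v_j^{\,i}\quad(1\le i\le m),\qquad
\g_d(y)=\sum_{i=1}^m\g_i(y)+\sum_{j=1}^{2m}W(v_j).
\]
Each objective can be written as a delta integral, or as a nabla
integral, with a Lagrangian polynomial in $v$. Take any $\hat y$ with
$v_j=j$ for all $j$. The first variations of $\g_1,\dots,\g_m$ are
independent, by the Vandermonde determinant, and their sum is the first
variation of $\g_d$. Hence all $d$ problems are normal.

On the level set $\tF=0$, the first $m$ power sums of the $v_j$ are those
of $1,\dots,2m$. By Newton's identities,
$\prod_j(v-v_j)=P(v)-R(v)$ with $\deg R<m$. Therefore
\[
d\Bigl(\sum_jW(v_j)\Bigr)=\sum_jP(v_j)\,dv_j=\sum_jR(v_j)\,dv_j .
\]
At each point this is a linear combination of $d\g_1,\dots,d\g_m$, so it
vanishes along the level set. In the coordinates of the proof of
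Lemma~\ref{lem:pinch}, we thus have $g(0,\cdot)=0$ and $g_{w_j}>0$ for
all $j$. Near $\hat y$, fixing any $d-1$ objectives consequently fixes
the remaining one, so $\hat y$ is a local minimizer to every
$(\mathrm{P}_i)$. But all $d$ objectives are smaller when every $w_j$ is
negative. Hence $\hat y$ is spurious.

A nontrivial combination of the objectives has the form
$\sum_j\phi(v_j)$, with $\phi$ a nonconstant polynomial. It is nowhere
locally constant, and it depends on each of the $4m=4d-4$ interior values
of $y$. So $4d-4$ cannot be lowered in Theorem~\ref{thm:an} or in
Corollary~\ref{cor:iff}.

The first variation of this combination is
$\sum_j\phi'(j)(\eta(2j)-\eta(2j-1))$. On $\{1,\dots,2m\}$ the function
$\phi'$ agrees with a polynomial of degree less than $m$. If the
variation is nonzero, then $\phi'(j)\ne0$ for at least $m+1=d$ indices
$j$, and at least $2d$ values of $\eta$ occur. So $2d$ cannot be lowered
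in Theorem~\ref{thm:sm}.
\end{example}

\begin{example}[two abnormal problems]
\label{ex:abn}
Let $I=[0,\pi]$, $\alpha=\beta=0$, and
\[
\g_{1,2}(y)=\int_0^\pi y(t)(\sin t\pm\sin2t)\,dt,\qquad
\g_3(y)=\int_0^\pi\left(y'(t)^2-2y(t)^2\right)dt .
\]
For $y=\sum_nc_n\sin nt$ we have $\g_{1,2}=\frac\pi2(c_1\pm c_2)$ and
$\g_3=\frac\pi2\sum_n(n^2-2)c_n^2$. If $y\ne0$ and $\g_1(y)\g_2(y)=0$,
then $\g_3(y)>0$. Thus $\hat y=0$ solves all three problems, exactly two
of which are abnormal. It is spurious, because all the objectives are
negative at $-\varepsilon\sin t$.

No nontrivial combination of the objectives is locally constant. By the
proof of Corollary~\ref{cor:iff}(b), neither such a combination nor a
nonzero first variation depends on finitely many values. The conclusions
of Theorems~\ref{thm:an} and \ref{thm:sm} both fail.
\end{example}


\subsection{BI-OBJECTIVE PROBLEMS WITHOUT NORMALITY}
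\label{sec:bi}

Now let $d=2$. The problem of [\citet{GMT}] is the case in which
$\g_1=\g_\Delta$ is a delta integral and $\g_2=\g_\nabla$ is a nabla
integral. The next theorem includes global solutions, for which
$\delta=\infty$.

\begin{theorem}[Two analytic objectives]
\label{thm:bi}
Let the Lagrangians be analytic, let $0<\delta\le\infty$, and let $U$ be
the set of admissible $y$ with $\|y-\hat y\|<\delta$. If $\hat y$
minimizes $(\mathrm{P}_1)$ and $(\mathrm{P}_2)$ in $U$, then at least one
of the following holds:
\begin{enumerate}
\item[(i)] $\hat y$ is Pareto optimal in $U$;
\item[(ii)] $\hat y$ maximizes both objectives in $U$;
\item[(iii)] $\g_2=c\,\g_1+c_0$ for some constants $c>0$ and $c_0$;
\item[(iv)] the pair $(\g_1,\g_2)$ depends on at most four values.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (i) and (ii) fail, and put $h=\max(f_1,f_2)$. The hypothesis
says that $h=0$ implies $F=0$ on the ball $U-\hat y$ of $X$. This ball
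therefore contains points $\eta^-$ and $\eta^+$ with
$h(\eta^-)<0<h(\eta^+)$. Moreover, $F$ has a zero on every segment of the
ball along which $h$ changes sign.

Take $n$ so large that $x^\pm=\Pi_n\eta^\pm$ satisfy $h(x^-)<0<h(x^+)$.
We claim that
\begin{equation}
\label{eq:alt}
\begin{gathered}
\text{either $F|_{Y_n}$ depends on at most four coordinates,}\\
\text{or $f_2=cf_1$ on $Y_n$ for some constant $c$.}
\end{gathered}
\end{equation}
We may assume that $N=\dim Y_n\ge5$.

Let $z\in Y_n$ be small. By Lemma~\ref{lem:app}(ii), for small
$\varepsilon$ the map $F\circ R_\varepsilon$ has a zero on the segment
$[x^-+z,x^++z]$. On this segment these maps are uniformly Lipschitz and
converge to $F$, so $F$ has a zero there too. Since $z$ is arbitrary, the
zero set of $F$ in $Y_n$ has positive $(N-1)$-dimensional Hausdorff
measure.

The function $f_1|_{Y_n}$ is analytic and not identically zero. Each of
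its zeros therefore lies on one of the analytic hypersurfaces
$\{\partial^\nu f_1=0,\ \grad\partial^\nu f_1\ne0\}$, where $\nu$ is a
multi-index. These have countably many components. On one of them, $M$,
the map $F$ vanishes on a set of positive measure, and hence everywhere.

Shrink $M$ so that each entry of its normal vector vanishes everywhere or
nowhere. Let $S$ be the set of indices of the nonzero entries. For
$s\in S$, the variables other than $x_s$ are local coordinates on $M$.
This has the following consequence.
\begin{itemize}
\item[$(*)$] If an analytic function on $\R^N$ vanishes on a nonempty
open part of $M$ and is independent of some $x_s$ with $s\in S$, then it
vanishes identically.
\end{itemize}

Suppose first that $|S|\le4$. For $j\notin S$ the vector $e_j$ is tangent
to $M$, so $\partial_jF=0$ on $M$. By $(*)$, $\partial_jF\equiv0$ unless
$S\subset\{j-1,j+1\}$. There are at most two such exceptional $j$, and
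there is none if $|S|>2$. Hence $F|_{Y_n}$ depends on at most four
coordinates.

Suppose next that $S$ contains indices $s_1<\dots<s_5$. Each
$\partial_jF$ involves at most three coordinates. By $(*)$, a linear
combination of $f_1$ and $f_2$ whose gradient vanishes on an open part of
$M$ is therefore zero on $Y_n$. In particular, we may shrink $M$ so that
$\grad f_1\ne0$ on it, and so that $M$ is a graph over a box in the
variables other than $x_{s_3}$. On $M$ we have $\grad f_2=c\grad f_1$,
where
\[
c=\frac{\partial_{s_1}f_2}{\partial_{s_1}f_1}
=\frac{\partial_{s_5}f_2}{\partial_{s_5}f_1}.
\]
The first quotient involves only variables of index less than $s_3$, and
the second only variables of index greater than $s_3$. So $c$ is
constant, and $f_2-cf_1=0$ on $Y_n$. This proves \eqref{eq:alt}.

If the first alternative in \eqref{eq:alt} holds for infinitely many $n$,
then Lemma~\ref{lem:app}(iv) gives (iv). Otherwise the second holds for
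all large $n$, with the same $c$ because the spaces $Y_n$ increase. Then
$f_2=cf_1$ on $Y$, and evaluation at $\eta^-$ shows that $c>0$.
\end{proof}

\begin{corollary}[Seven points suffice]
\label{cor:seven}
Let $I$ have at least seven points, and let $L_\Delta$ and $L_\nabla$ be
analytic. Assume that $\g_\Delta$ is strictly convex on the admissible
functions, and that $\g_\nabla$ is not an increasing affine function of
$\g_\Delta$ there. Then an admissible function is locally (respectively,
globally) Pareto optimal for $(\g_\Delta,\g_\nabla)$ if and only if it is
a local (respectively, global) minimizer to both isoperimetric problems.
\end{corollary}

\begin{proof}
Only sufficiency needs proof. In Theorem~\ref{thm:bi}, case (iii) is
excluded by assumption and case (ii) by strict convexity. For large $n$
we have $\dim Y_n\ge5$, and $R_\varepsilon$ is injective for small
$\varepsilon$, so $\dim X\ge5$. Given any four points, some nonzero
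$\eta\in X$ thus vanishes at all of them. In case (iv), the functional
$\g_\Delta$ would then be constant on a line, which is impossible.
\end{proof}

\begin{example}[six points do not suffice]
Let $I=\{0,\dots,5\}$ and $\alpha=\beta=0$. Put $p=y(1)^2+y(2)^2$ and
$q=y(3)^2+y(4)^2-1$, and consider
\begin{align*}
\g_\Delta(y)&=\int_0^5\left(y^\sigma(t)\right)^2\Delta t=p+q+1,\\
\g_\nabla(y)&=(7p+p^3)+(7q+q^3)=(p+q)(7+p^2-pq+q^2).
\end{align*}
The second functional is a nabla integral whose Lagrangian is polynomial
in $(x,v)$ and vanishes for $t\ne2,4$.

Both objectives are strictly convex. Indeed, $p^3$ is convex. With
$w=(y(3),y(4))^\top$, the Hessian of $q^3$ is
$6q^2\,\mathrm{Id}+24q\,ww^\top$, and its eigenvalues are at least
$\min(0,24q(q+1))\ge-6$. The Hessian of $7(p+q)$ is $14\,\mathrm{Id}$.

The objectives are not affinely related. Nevertheless, the level sets
$\g_\Delta=1$ and $\g_\nabla=0$ are both equal to the unit sphere of
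$\R^4$. Every point of this sphere is therefore a global minimizer to
both isoperimetric problems. None is locally Pareto optimal, since both
objectives are smaller inside the sphere.
\end{example}

\begin{example}[analyticity is needed]
Let $I=\{0,\dots,N+1\}$ with any $N\ge5$, and $\alpha=\beta=0$. Put
$\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ otherwise. The objectives
\[
\g_\Delta(y)=y(1)+\sum_{t=1}^Ny(t)^2,\qquad
\g_\nabla(y)=\g_\Delta(y)+\chi(y(1))
\]
have $C^\infty$ Lagrangians and satisfy all the other assumptions of
Corollary~\ref{cor:seven}. Wherever one of them is nonpositive, we have
$y(1)\le0$ and the two coincide. Hence $\hat y=0$ is a global minimizer
to both isoperimetric problems. It is spurious, because both objectives
become negative when $y(1)$ is decreased slightly.
\end{example}


\end{document}
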